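\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{problem}[theorem]{Problem}

\newcommand{\Gnd}{\mathcal{G}_{n|d}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\hmin}{h_{\min}}
\newcommand{\maj}{\gamma_{\mathrm{maj}}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\inline}[1]{\par\vskip 7pt\noindent{\bf #1:}\hskip 10pt}
\newcommand{\step}[1]{\par\medskip\noindent{\bf #1}\ }
\DeclareMathOperator{\rank}{rank}

\title{The Power of Minorities under Two-Tier Majority\\ on the Best Regular Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

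\begin{document}
\maketitle

\begin{abstract}
Each vertex of a network is happy or sad with a proposal and votes as the majority of its neighborhood prefers. The proposal is accepted if most vertices vote for it. For $d$-regular graphs with loops of odd order $n$, Chebotarev and Peleg found the smallest winning coalition on the \emph{worst} graph. We ask how close to simple majority this procedure can come on the \emph{best} graph. Let $k=d(n-d)/n$. We prove that if $k\to\infty$ and $d/n$ stays bounded away from $1/2$, then on the best graph the smallest winning coalition falls short of a majority by $k^{o(1)}\sqrt{n(n-d)/d}$ vertices. Random regular graphs attain this value, and the main work is to show that no graph does better. In particular, if $d/n\to p\notin\{0,\frac12,1\}$, then on every graph some coalition of at most $n/2-n^{1/2-o(1)}$ vertices wins. The exception at density $1/2$ is real: when $d$ is the odd one of the numbers $(n\pm1)/2$, there is a graph on which the procedure coincides with simple majority.
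\end{abstract}

%----------------------------------------------------
\section{Introduction}
%----------------------------------------------------

\inline{Background and motivation}
A decision rule is \emph{faithful} if it never accepts a proposal that most voters dislike. The majority of majorities over many large disjoint districts of equal size is far from faithful, since little more than a quarter of the voters can carry a proposal. This is the referendum paradox \cite{Nurmi99}. Chebotarev and Peleg \cite{CP} asked whether decisions become more representative when each voter belongs to many voting bodies, and how the answer depends on the size of these bodies. In their model the bodies are the $n$ neighborhoods of a $d$-regular graph with loops. They determined the least support that suffices for acceptance on \emph{some} such graph. It is again about $n/4$ when $d$ is large and at most $n/2$, which they call the curse of one-quarter.

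This shows that overlapping bodies can be arranged badly. It leaves open what overlap can achieve when the bodies are arranged well, which is the question facing the designer of a committee system or of a polling scheme for processors. An answer requires good graphs, and it requires a winning minority on \emph{every} graph. The second task is the harder one. The general upper bounds on majority domination \cite{Broere95,HenningHind98} give, for odd $n$, only a winning coalition of $(n+1)/2$ vertices, so they do not exclude a faithful graph of any degree.

\inline{Contributions}
Write the size of the smallest winning coalition on $G$ as $\frac{n+1}2-r(G)$, and let $r^*(n,d)$ be the minimum of $r(G)$ over $d$-regular graphs with loops of odd order $n$. Put $k=d(n-d)/n$, which is within a factor $2$ of $\min\{d,n-d\}$. Our main result, Theorem~\ref{t:main}, states that for every $\delta>0$,
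\begin{equation}\label{e:intro}
c\,k^{-\delta}\sqrt{\frac{n(n-d)}d}~\le~r^*(n,d)~\le~C\sqrt{\frac{n(n-d)}d},
\end{equation}
provided that $3\le d\le n-C_0$ and $|n-2d|\ge n^{1-\gamma}$. Here $C$ is absolute and $c,\gamma,C_0>0$ depend only on $\delta$. For example, when $d\to\infty$ and $d\le n/3$, the best arrangement replaces the fraction $\frac14$ by $\frac12-d^{-1/2+o(1)}$.

The theorem also states that $r^*(n,d)\le(|n-2d|-1)/2$ for all odd $d\le n$. So an exactly faithful graph exists when $d=(n\pm1)/2$, although this is where the worst graph is at its worst. Apart from the trivial case $d=1$, large faithful regular graphs exist only at densities tending to $\frac12$ or $1$ (Corollary~\ref{c:faithful}). We do not determine $r^*(n,d)$ throughout the window $|n-2d|<n^{1-\gamma}$, and we do not know whether the factor $k^{-\delta}$ is needed.

The upper bounds have short proofs, and most of the paper is devoted to the lower bound. It is not enough to find a coalition that is spread unevenly over the neighborhoods. The outcome depends on the \emph{median} neighborhood, and deviations in the two directions may cancel. On the faithful graph just mentioned they do, even though they can be of order $n$. We show that away from density $\frac12$ an odd moment of bounded order prevents such cancellation.

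Section~\ref{s:prelim} states the problem and collects the tools. Section~\ref{s:upper} presents good graphs. Section~\ref{s:lower} proves the lower bound, and its last subsection assembles Theorem~\ref{t:main}. Section~\ref{s:faithful} derives consequences for faithfulness, and Section~\ref{s:dom} restates the results in terms of majority domination and majority illusion. Section~\ref{s:discuss} discusses related work and the remaining gaps.

%----------------------------------------------------
\section{Preliminaries}\label{s:prelim}
%----------------------------------------------------

\subsection{The problem}

We use the terminology of \cite{CP}. Throughout, $n$ and $d\le n$ are odd. The class $\Gnd$ consists of the graphs $G=(V,E)$ of order $n$ with a loop at each vertex in which every neighborhood $N_v$ (which contains $v$) has $d$ elements. For $x\in\mathbb R^V$ and $W\subseteq V$, write $x(W)=\sum_{w\in W}x_w$. An \emph{opinion function} is a vector $f\in\{1,-1\}^V$. A vertex $v$ is \emph{happy} if $f_v=1$, \emph{sad} if $f_v=-1$, and a \emph{proponent} if $f(N_v)>0$. We call $f$ \emph{approving} if it has more than $n/2$ proponents.

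Let $\hmin(G)$ be the least number of happy vertices of an approving function. The \emph{security gap} of $G$ is
\[
r(G)~=~\frac{n+1}2-\hmin(G)~=~\max\Big\{\frac{1-f(V)}2:\ f\text{ is approving}\Big\}.
\]
Exactly one of $f$ and $-f$ is approving. Hence $r(G)\ge0$, and every proposal with at least $\frac{n+1}2+r(G)$ happy vertices is accepted. The graph is \emph{faithful} if $r(G)=0$, and then two-tier majority coincides with simple majority. The maximum of $r(G)$ over $\Gnd$ is computed in \cite{CP}. We study the minimum.

\begin{problem}\label{pm:1}
Given odd $d\le n$, estimate $r^*(n,d)=\min_{G\in\Gnd}r(G)$.
\end{problem}

\subsection{Basic identities and inequalities}

Let $\cH=\mathbb R^V$. We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm, $\|\cdot\|_F$ for the Frobenius norm of a matrix or tensor, and $\preceq$ for the positive semidefinite order. All projections are orthogonal. Multilinear forms on $\cH$ are identified with tensors.

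Let $d<n$ and let $A$ be the adjacency matrix of $G$, with ones on the diagonal. Put
\[
p=\frac dn,\qquad k=np(1-p),\qquad \kappa=|1-2p|,\qquad B=\frac{A-p\one\one^{\top}}{\sqrt k},\qquad M=B^{\top}B .
\]
Then $k\le d$, $4k\le n$ and $\sqrt k/p=\sqrt{n(n-d)/d}$. Let $b_v\in\cH$ be row $v$ of $B$, so that $M=\sum_vb_vb_v^{\top}$. Each row and each column of $\sqrt kB$ has $d$ entries $1-p$ and $n-d$ entries $-p$. Therefore
\begin{equation}\label{e:B}
B\one=0,\qquad |b_v|=1,\qquad M_{ww}=1,\qquad |B_{vw}|\le k^{-1/2},\qquad \|B\|\le\sum_w|B_{vw}|=2\sqrt k,
\end{equation}
and every $v$ satisfies the \emph{skewness identity}
\begin{equation}\label{e:skew}
\sqrt k\,\sum_wB_{vw}^3~=~1-2p .
\end{equation}
For $x,x'\in\cH$ define
\[
y_v(x)=\ip{b_v}x,\qquad q_v(x,x')=\sum_wB_{vw}^2\,x_wx'_w,\qquad q_v(x)=q_v(x,x).
\]
The local votes are then given by
\begin{equation}\label{e:vote}
f(N_v)~=~\sqrt k\,y_v(f)+p\,f(V).
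\end{equation}

Besides Hoeffding's inequality, we use three standard facts. Here $\Phi$ is the standard normal distribution function.

\begin{itemize}
\item[(F1)] \emph{Bernstein's inequality without replacement} (which holds by \cite[Theorem~4]{Hoeffding63}). Let $X$ be the sum of $m$ values drawn without replacement from a list of numbers in $[-a,a]$ with mean square at most $b$. Then $\Pr(|X-\E X|\ge u)\le2\exp\big(-u^2/(2mb+4au/3)\big)$ for $u>0$.
\item[(F2)] \emph{The nonuniform Berry--Esseen bound} of Bikelis (see \cite{ChenShao01}). If $\xi_i$ are independent and centered with $\sum\E\xi_i^2=1$, then $|\Pr(\sum\xi_i\le u)-\Phi(u)|\le C(1+|u|)^{-3}\sum\E|\xi_i|^3$ for all real $u$, with an absolute constant $C$.
\item[(F3)] \emph{Hypercontractivity} (see \cite[Chapter~5]{Janson97}). A polynomial $X$ of degree at most $t$ in Gaussian variables satisfies $\|X\|_{L^a}\le(a-1)^{t/2}\|X\|_{L^2}$ for all $a\ge2$.
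\end{itemize}

%----------------------------------------------------
\section{Graphs with small security gaps}\label{s:upper}
%----------------------------------------------------

\subsection{Expanders}

The first bound is a form of the expander mixing argument \cite{AlonChung88}.

\begin{proposition}\label{p:expander}
There is an absolute constant $C$ such that $r^*(n,d)\le C\sqrt{n(n-d)/d}$ for all odd $d\le n$. For large $n$, a uniformly random $G\in\Gnd$ has $r(G)\le C\sqrt{n(n-d)/d}$ with probability at least $1-1/n$.
\end{proposition}

\begin{proof}
The graphs with $d\in\{1,n\}$ are faithful, so let $3\le d\le n-2$. Let $f$ be approving with $f(V)=-z<0$. By \eqref{e:vote}, more than $n/2$ of the numbers $y_v(f)$ exceed $pz/\sqrt k$. These $n$ numbers sum to zero, so
\[
npz/\sqrt k~\le~\sum_v|y_v(f)|~\le~\sqrt n\,|Bf|~\le~n\|B\| .
\]
Thus $r(G)\le\|B\|\sqrt k/p$.

By \cite[Theorem~1.1]{CGJ18} and \cite[Theorem~A]{TY19}, for large $n$ and $1\le d'\le n/2$ with $d'n$ even, all nontrivial eigenvalues of a uniformly random simple $d'$-regular graph are $O(\sqrt{d'})$ in absolute value with probability at least $1-1/n$. Apply this to $G$ without its loops or to the complement of $G$, whichever has the smaller degree. That degree is at most $2k$, so $\|B\|=O(1)$. Small $n$ are covered by enlarging $C$.
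\end{proof}

\subsection{Faithful circulant graphs}

\begin{proposition}\label{p:circulant}
For all odd $d\le n$ we have $r^*(n,d)\le(|n-2d|-1)/2$. Also, $r^*(n,n-2)=0$ for all odd $n\ge3$.
\end{proposition}

\begin{proof}
Let $V=\mathbb Z_n$, and let $N_v$ be the cyclic interval of $d$ elements centered at $v$. If $f$ is approving, then the set of proponents meets each of its translates. So there are proponents $v$ and $v'=v+\frac{n-1}2$. The intervals $N_v$ and $N_{v'}$ are disjoint if $2d<n$ and cover $V$ if $2d>n$. In both cases
\[
2~\le~f(N_v)+f(N_{v'})~\le~f(V)+|n-2d|,
\]
which proves the first claim.

For the second, take $N_v=\mathbb Z_n\setminus\{v-1,v+1\}$. If $f(V)<0$ and $v$ is a proponent, then $f(V)=-1$ and both $v-1$ and $v+1$ are sad. The pairs $\{v-1,v+1\}$ are the edges of a single $n$-cycle, and the $\frac{n+1}2$ sad vertices span at most $\frac{n-1}2$ of these edges. So $f$ is not approving.
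\end{proof}

For $(n,d)=(5,3)$ the first construction is the $5$-cycle with loops, which gives one of the two exceptional cases in \cite{CP}.

%----------------------------------------------------
\section{Winning minorities on arbitrary regular graphs}\label{s:lower}
%----------------------------------------------------

Call $G$ \emph{$\eps$-safe} if no opinion function with $f(V)\le-\eps\sqrt k/p$ is approving. We shall show that $G$ is not $k^{-\delta}$-safe when $k$ is large and $\kappa$ is not too small.

On a safe graph, a smoothed median of the numbers $y_v(x)$ is close to zero for every bounded, nearly balanced $x$ (Subsection~\ref{ss:round}). It follows that their weighted odd moments are small (Subsection~\ref{ss:small}). On the other hand, the skewness identity produces a large odd moment (Subsection~\ref{ss:large}). To compare the two estimates, we must choose suitable weights on the vertices and a suitable band of the spectrum (Subsection~\ref{ss:high}). Bounded degrees are treated separately in Subsection~\ref{ss:low}.

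In Subsections~\ref{ss:round}, \ref{ss:small} and~\ref{ss:high}, the positive constants $C,c$ may depend on the fixed integers $L,t$ introduced below, and $k$ is sufficiently large in terms of these integers. All estimates are uniform in $n$ and $G$.

\subsection{Fractional opinions}\label{ss:round}

Let $\psi=2\Phi-1$, and let $\Psi(y,q)=\psi\big(y/\sqrt{1-q}\big)$ for $y\in\mathbb R$ and $0\le q\le\frac14$.

\begin{lemma}\label{l:round}
Let $G$ be $\eps$-safe, where $k^{-1/10}\le\eps\le1$. If $x\in[-\frac12,\frac12]^V$ and $|x(V)|\le nk^{-1/3}$, then
\[
\Big|\sum_v\Psi\big(y_v(x),q_v(x)\big)\Big|~\le~C\eps\sum_v\frac1{1+y_v(x)^2}\,.
\]
\end{lemma}

\begin{proof}
Choose an opinion function $f$ with independent coordinates and $\E f=x$. By Hoeffding's inequality and $n\ge4k$, we have $|f(V)|\le2nk^{-1/3}$ with probability at least $1-k^{-2}$. Fix such an $f$.

Let $z$ be the least integer of the same parity as $n$ with $z\ge\eps\sqrt k/p$. Then $z\le nk^{-1/2}+2$ and $pz/\sqrt k\le2\eps$. Let $U$ be the set of happy vertices if $f(V)\ge-z$, and the set of sad vertices otherwise. Reverse the opinions on a uniformly random set $T\subseteq U$ of size $|f(V)+z|/2$. The resulting function $f'$ has $f'(V)=-z$, so it has at most $n/2$ proponents.

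We have $|U|\ge n/3$, and so $\zeta=|T|/|U|\le6k^{-1/3}$. Since $B\one=0$,
\[
y_v(f)=\sum_{w\in U}2B_{vw}f_w,\qquad y_v(f')=y_v(f)-\sum_{w\in T}2B_{vw}f_w .
\]
Hence $y_v(f')$ has mean $(1-\zeta)y_v(f)$. The numbers $2B_{vw}f_w$, $w\in U$, are bounded by $2k^{-1/2}$ and have mean square at most $4/|U|$. By (F1), $y_v(f')$ is within $\eps$ of its mean except with probability $2\exp(-c\eps^2k^{1/3})\le k^{-2}$. So if $y_v(f)>4\eps$, then with probability at least $1-k^{-2}$ we have $y_v(f')>2\eps$, which makes $v$ a proponent for $f'$ by \eqref{e:vote}. Averaging over $f$ gives
\begin{equation}\label{e:half}
\sum_v\Pr\big(y_v(f)>4\eps\big)~\le~\frac n2+2nk^{-2}.
\end{equation}

The variable $y_v(f)$ is a sum of independent terms. It has mean $y_v(x)$ and variance $1-q_v(x)\in[\frac34,1]$, and the third absolute central moments of its terms sum to at most $2k^{-1/2}\le2\eps$. By (F2) and the decay of $\Phi'$,
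\[
2\Pr\big(y_v(f)>4\eps\big)-1~=~\Psi\big(y_v(x),q_v(x)\big)+O\Big(\frac{\eps}{1+y_v(x)^2}\Big).
\]
Also $k^{-2}\le\eps/(1+y_v(x)^2)$, because $|y_v(x)|\le\sqrt k$ by \eqref{e:B}. Now \eqref{e:half} bounds the sum in the lemma from above. Replacing $x$ by $-x$ bounds it from below.
\end{proof}

\subsection{Safe graphs have small odd moments}\label{ss:small}

Fix an integer $L\ge120$ and an odd integer $t\ge3$, and put
\begin{equation}\label{e:K}
K=k^{1/L},\qquad\theta=K^{-6}.
\end{equation}
Thus $\theta^2\ge k^{-1/10}$. A \emph{matching} $\mu$ is a possibly empty family of disjoint pairs in $\{1,\dots,t\}$. In the next lemma, the Gaussian vector $x_0$ serves to reduce the right-hand side in Lemma~\ref{l:round}.

\begin{lemma}\label{l:small}
Let $G$ be $\theta^2$-safe. Let $x_0$ be a centered Gaussian vector in $\one^\perp$ with $\E x_{0w}^2\le5\theta^2$ for all $w$, and put
\[
\tau_v=\sqrt{1+\E\,y_v(x_0)^2},\qquad D=\sum_v\tau_v^{-1}.
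\]
Let $x_1,\dots,x_t$ be random vectors in $\one^\perp$ whose coordinates are polynomials of degree at most $t$ in a Gaussian vector independent of $x_0$. Suppose that $\E x_{iw}^2\le\alpha^2$ and $\E\,y_v(x_i)^2\le\tau_v^2$ for all $i\ge1$, $v$ and $w$, where $\theta\le\alpha\le1$. Define
\[
I_\mu~=~\sum_v\tau_v^{-t}\;\E\Big[\prod_{\{i,j\}\in\mu}q_v(x_i,x_j)\prod_{i\text{ \rm unmatched}}y_v(x_i)\Big].
\]
Then $\big|\sum_\mu(-1)^{|\mu|}I_\mu\big|\le CK\theta\alpha D$, the sum being over all matchings.
\end{lemma}

\begin{proof}
By \eqref{e:B}, $\tau_v\le C\sqrt k$, so $\theta\alpha D\ge n/k$. Call a quantity \emph{negligible} if it is $O_a(k^{-a})$ for every fixed $a$.

Let $x=\pm x_1\pm\dots\pm x_t$ with any fixed signs. Let $\lambda_0=K^{-1/(t+1)}$, let $|\lambda|\le\lambda_0$, and put
\[
X=x_0+\lambda x,\qquad\bar q_v=\min\{\lambda^2q_v(x),\tfrac14\},\qquad h(\lambda)=\sum_v\E\,\Psi\big(y_v(X),\bar q_v\big).
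\]
We first bound $h$ and then extract a Taylor coefficient.

Let $X'$ be obtained from $X$ by truncating each coordinate to $[-\frac12,\frac12]$. By (F3), $\|X_w\|_{L^a}=O_a(\lambda_0)$ for every $a$. As $\lambda_0$ is a fixed negative power of $k$, the norm $\|X_w-X'_w\|_{L^2}$ is negligible. By \eqref{e:B}, so are $\E|y_v(X')-y_v(X)|$ and $\E|q_v(X')-q_v(X)|$. Since $X(V)=0$, Markov's inequality shows that Lemma~\ref{l:round} applies to $X'$ except with negligible probability. Since $q_v(X')\le\frac14$,
\[
|q_v(X')-\bar q_v|\le|q_v(X')-q_v(X)|+e_v,\qquad\text{where }\ e_v=|q_v(x_0)+2\lambda q_v(x_0,x)| .
\]
By (F3) and $\sum_wB_{vw}^2=1$, we have $\|e_v\|_{L^a}=O_a(\theta\alpha)$. So the event $e_v>\theta\alpha/\lambda_0$ contributes a negligible amount to $\E e_v$. Finally, $|\partial_y\Psi|\le C$ and $|\partial_q\Psi|\le C/(1+y^2)$. Combining these facts with Lemma~\ref{l:round} for $\eps=\theta^2\le\theta\alpha$ yields
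\begin{equation}\label{e:h}
|h(\lambda)|~\le~\frac{C\theta\alpha}{\lambda_0}\sum_v\E\frac1{1+y_v(X)^2}+\frac nk~\le~\frac{C\theta\alpha D}{\lambda_0}\,.
\end{equation}
The last step holds because, given $x$, the variable $y_v(X)$ is Gaussian with variance $\tau_v^2-1$.

For a standard normal $g$ and $b>0$, one has $\E\,\psi((y+ag)/b)=\psi\big(y/\sqrt{a^2+b^2}\big)$. Integrating over $x_0$ therefore gives
\[
h(\lambda)=\sum_v\E\,\Psi\big(\lambda y_v(x)/\tau_v,\ \bar q_v/\tau_v^2\big).
\]
The function $\Psi$ satisfies $\partial_q\Psi=-\frac12\partial_y^2\Psi$ and $\Psi(y,0)=\psi(y)$. Its Taylor expansion at the origin is thus expressed by the Hermite polynomials
\[
H_i(y,q)=\sum_{0\le j\le i/2}\frac{i!}{(i-2j)!\,j!\,2^j}\,(-q)^jy^{i-2j}.
\]
Specifically, with $N=L(t+1)$, for all $y\in\mathbb R$, $q\ge0$ and $\tau\ge1$,
\[
\Psi\big(y,\min\{q,\tfrac14\}/\tau^2\big)=\sum_{i<N}\frac{\psi^{(i)}(0)}{i!}H_i(y,q/\tau^2)+O\big((|y|+\sqrt q)^N\big).
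\]
This is Taylor's theorem when $|y|+\sqrt q\le\frac12$, and otherwise the error term dominates all other terms. By (F3), the $N$th moments of $y_v(x)/\tau_v$ and $\sqrt{q_v(x)}$ are bounded. Since $\lambda_0^N=1/k$,
\[
h(\lambda)=\sum_{i<N}\lambda^i\,\frac{\psi^{(i)}(0)}{i!}\sum_v\tau_v^{-i}\,\E H_i\big(y_v(x),q_v(x)\big)+O(n/k).
\]
By \eqref{e:h}, the polynomial on the right is bounded by $C\theta\alpha D/\lambda_0$ on $[-\lambda_0,\lambda_0]$. Its degree is bounded, so its coefficient of $\lambda^t$ is at most $C\lambda_0^{-t-1}\theta\alpha D$ in absolute value. As $\psi^{(t)}(0)\ne0$ for odd $t$,
\[
\Big|\sum_v\tau_v^{-t}\,\E H_t\big(y_v(x),q_v(x)\big)\Big|~\le~CK\theta\alpha D .
\]
The coefficient of $(-q)^jy^{t-2j}$ in $H_t$ is the number of matchings with $j$ pairs. Hence multiplying the last sum by the product of the $t$ signs and averaging over all signs gives $t!\sum_\mu(-1)^{|\mu|}I_\mu$, by the polarization identity.
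\end{proof}

\subsection{Skewness forces a large odd moment}\label{ss:large}

The next lemma is the only place where $p\ne\frac12$ is used. The idea is to find two consecutive tensor powers of the rows whose approximate spans have comparable dimensions. Between those spans, contraction with a coordinate vector can be approximated by an operator of small norm.

\begin{lemma}\label{l:large}
Let $J\ge1$ be an integer, and let $\pi$ be a probability distribution on $V$ with $\pi_v\le k/n$ for all $v$. There are symmetric operators $E_w$ $(w\in V)$ on $\cH^{\otimes(J+1)}$ such that $\sum_wE_w^2\preceq I$ and
\[
\sum_v\pi_v\sum_wB_{vw}\,\big\langle b_v^{\otimes(J+1)},E_w\,b_v^{\otimes(J+1)}\big\rangle~\ge~(\kappa/8)^{3J+2}\,k^{-1/J}.
\]
\end{lemma}

\begin{proof}
Let $\beta=(\kappa/8)^2$. The operator $M_j=\sum_v\pi_v\,b_v^{\otimes j}(b_v^{\otimes j})^{\top}$ is positive semidefinite, with trace $1$ and rank at most $n$. Let $\nu_j\ge1$ be the least integer such that the eigenvalues of $M_j$ other than the $\nu_j$ largest sum to at most $\beta^j$. Since $\|M_1\|\le(k/n)\|M\|\le4k^2/n$, we have $\nu_1\ge n/(8k^2)$. Also $\nu_{J+1}\le n$. So we can fix $j\in\{1,\dots,J\}$ with
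\[
\nu_{j+1}\le(8k^2)^{1/J}\nu_j .
\]

Let $\Pi$ project onto the orthogonal complement of the $\nu_j-1$ leading eigenvectors of $M_j$. Let $\Pi'$ project onto the span of the $\nu_{j+1}$ leading eigenvectors of $M_{j+1}$. Put $\xi_v=\Pi b_v^{\otimes j}$ and $\phi_v=b_v^{\otimes(j+1)}$. Then
\begin{equation}\label{e:tails}
\omega:=\sum_v\pi_v|\xi_v|^2>\beta^j,\qquad
\Big\|\sum_v\pi_v\xi_v\xi_v^{\top}\Big\|\le\frac1{\nu_j},\qquad
\sum_v\pi_v|(I-\Pi')\phi_v|^2\le\beta^{j+1}.
\end{equation}

Let $\mathsf C_w:\cH^{\otimes(j+1)}\to\cH^{\otimes j}$ be given by $\mathsf C_w(x\otimes\xi)=x_w\xi$. Then $\sum_w\mathsf C_w^{\top}\mathsf C_w=I$ and $\Pi\mathsf C_w\phi_v=B_{vw}\xi_v$. Define $\Gamma>0$ by $\Gamma^2=(8k^2)^{1/J}\beta^{-j-1}$. Let $Y_w$ project onto the span of the left singular vectors of $\Pi\mathsf C_w\Pi'$ with singular values greater than $\Gamma/\sqrt k$, and put
\[
T_w=(I-Y_w)\,\Pi\,\mathsf C_w\Pi' .
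\]
Then $\|T_w\|\le\Gamma/\sqrt k$ and $\sum_wT_w^{\top}T_w\preceq I$. From $\sum_w\|\Pi\mathsf C_w\Pi'\|_F^2\le\nu_{j+1}$ we get $\sum_w\rank Y_w\le k\nu_{j+1}/\Gamma^2$. We have the orthogonal decomposition
\[
B_{vw}\xi_v-T_w\phi_v~=~B_{vw}Y_w\xi_v+(I-Y_w)\,\Pi\,\mathsf C_w(I-\Pi')\phi_v .
\]
Together with $B_{vw}^2\le1/k$ and \eqref{e:tails}, it gives
\[
\sum_v\pi_v\sum_w|B_{vw}\xi_v-T_w\phi_v|^2~\le~\frac{\sum_w\rank Y_w}{k\nu_j}+\beta^{j+1}~\le~2\beta^{j+1}~\le~2\beta\omega .
\]
Since $\sum_v\pi_v\sum_w|B_{vw}\xi_v|^2=\omega$ and $\beta\le1/64$, the Cauchy--Schwarz inequality yields
\[
\sum_v\pi_v\sum_w\Big||T_w\phi_v|^2-B_{vw}^2|\xi_v|^2\Big|~\le~\big(2\sqrt{2\beta}+2\beta\big)\omega~\le~\frac{\kappa\omega}2 .
\]
Now use $\sqrt k\,|B_{vw}|\le1$ and the skewness identity \eqref{e:skew}. They show that
\[
\Big|\sum_v\pi_v\sum_w\sqrt k\,B_{vw}|T_w\phi_v|^2-(1-2p)\,\omega\Big|~\le~\frac{\kappa\omega}2 .
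\]

Let $E_w=\operatorname{sign}(1-2p)\,(\sqrt k/\Gamma)\,T_w^{\top}T_w\otimes I$, where $I$ acts on the last $J-j$ factors. Then $\sum_wE_w^2\preceq\sum_wT_w^{\top}T_w\otimes I\preceq I$. As $|b_v|=1$, the sum in the lemma is at least
\[
\frac{\kappa\omega}{2\Gamma}~\ge~4\beta^{(3j+2)/2}(8k^2)^{-1/(2J)}~\ge~(\kappa/8)^{3J+2}k^{-1/J}.\qedhere
\]
\end{proof}

\subsection{Graphs with large $d$ and $n-d$}\label{ss:high}

\begin{proposition}\label{p:high}
For every $\delta>0$ there are $\gamma_0>0$ and $k_0$ with the following property. If $k\ge k_0$ and $\kappa\ge k^{-\gamma_0}$, then every $G\in\Gnd$ has an approving function $f$ with
\[
f(V)~\le~-k^{-\delta}\sqrt{n(n-d)/d}\,.
\]
\end{proposition}

\begin{proof}
Choose an integer $L\ge\max\{120,12/\delta\}$, and set
\[
J=3L\cdot8^L,\qquad m=J+3,\qquad t=2m+1,\qquad\gamma_0=\frac1{J(3J+2)}\,.
\]
Define $K$ and $\theta$ by \eqref{e:K}. Since $\theta^2\ge k^{-\delta}$, it suffices to show that $G$ is not $\theta^2$-safe. Suppose that it is. We construct random vectors that violate Lemma~\ref{l:small}.

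\step{Step 1: Weights on the vertices.}
Let $s_v=|Bb_v|\le2\sqrt k$, and let $R(a)$ be the number of vertices with $s_v\le a$. Choose $s\ge1/\theta$ maximizing $R(s)/s$, and write $R=R(s)$. Then
\begin{equation}\label{e:growth}
R(a)\le aR/s\quad\text{for all }a\ge1/\theta .
\end{equation}
Taking $a=2\sqrt k$ shows that $R\ge n/\sqrt k$. Put $u_v=(1+s_v^2/s^2)^{-1/2}$ and $\Omega=\sum_vu_v^t$. Applying \eqref{e:growth} to the ranges $2^is<s_v\le2^{i+1}s$, we obtain
\begin{equation}\label{e:Omega}
2^{-t/2}R~\le~\Omega~\le~\sum_vu_v^2~\le~R+\sum_{i\ge0}4^{-i}\,2^{i+1}R~=~5R .
\end{equation}

\step{Step 2: A band of the spectrum.}
Let $P_0$ project onto $\one^\perp$. For $1\le l\le L$, let $P_l$ project onto the span of the eigenvectors of $M$ with eigenvalues at least $K^{2l}$. Then $P_0\succeq P_1\succeq\dots\succeq P_L=0$. Consider the inequality
\[
\sum_vu_v^t\,|b_v-P_lb_v|^2~\le~K^{-8^{-l}}\,\Omega .
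\]
It holds for $l=0$ and fails for $l=L$. Fix $l<L$ such that it holds for $l$ and fails for $l+1$. Put
\[
P=P_l,\qquad Q=P_l-P_{l+1},\qquad\sigma=K^l,\qquad\eta=K^{-8^{-(l+1)}}.
\]
Then $K^{-1/8}\le\eta\le k^{-3/J}$, and $\sum_vu_v^t|Qb_v|^2\ge(\eta-\eta^8)\Omega\ge\eta\Omega/2$. By Cauchy--Schwarz,
\begin{equation}\label{e:band}
\sum_vu_v^t\,|b_v-Pb_v|\le\eta^4\Omega,\qquad\Omega':=\sum_vu_v^t\,|Qb_v|^4\ge\frac{\eta^2\Omega}4 .
\end{equation}
We also have
\begin{equation}\label{e:sigma}
\|BQ\|\le K\sigma,\qquad P_{ww}\le\sigma^{-2},\qquad\sigma\le2s .
\end{equation}
The first inequality follows from the definition of $Q$. The other two are trivial for $l=0$. For $l\ge1$ we have $\sigma^2P\preceq M$, which gives the second. For the third, the vertices with $s_v\le s$ contribute at least $c\,\Omega$ to $\Omega$, so by \eqref{e:band} one of them has $|Pb_v|\ge\frac12$. For this vertex, $s\ge s_v\ge\sigma|Pb_v|\ge\sigma/2$.

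\step{Step 3: The vector $x_0$.}
Let $S=\max\{1,\theta\sigma\}$ and $\alpha=S/\sigma$. Then $\theta\le\alpha\le1$ and $S\le2\theta s$. Let $x_0$ be a centered Gaussian vector with covariance $(S^2-1)P+(S/s)^2M$. It lies in $\one^\perp$, and $\E x_{0w}^2\le5\theta^2$ by \eqref{e:B} and \eqref{e:sigma}. In the notation of Lemma~\ref{l:small},
\begin{equation}\label{e:tau}
\tau_v^2~=~1+(S^2-1)|Pb_v|^2+S^2s_v^2/s^2 .
\end{equation}
In particular $\tau_v\ge\max\{1,Ss_v/s\}$. By \eqref{e:growth}, the vertices with $s_v\le1/\theta$ contribute at most $R/(\theta s)\le2R/S$ to $D$. Each range $a<s_v\le2a$ with $a\ge1/\theta$ also contributes at most $2R/S$. Hence
\begin{equation}\label{e:D}
\theta\alpha D~\le~\frac{CR\log k}{K^6\sigma}\,.
\end{equation}

Let $a_v=(S/\tau_v)Pb_v$. By \eqref{e:tau}, $|Pb_v|/u_v\le\tau_v/S\le1/u_v$. Therefore
\begin{equation}\label{e:a}
|a_v|\le u_v,\qquad|a_v-u_vb_v|^2\le2u_v^2-2u_v^2|Pb_v|^2=2u_v^2\,|b_v-Pb_v|^2 .
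\end{equation}

\step{Step 4: A test tensor.}
By \eqref{e:Omega} and \eqref{e:band}, $\Omega'\ge cK^{-1/4}n/\sqrt k\ge n/k$. So Lemma~\ref{l:large} applies to $\pi_v=u_v^t|Qb_v|^4/\Omega'$ and provides operators $E_w$. Since $\kappa\ge k^{-\gamma_0}$, the bound in that lemma is at least $8^{-3J-2}k^{-2/J}\ge k^{-3/J}\ge\eta$.

Let $W=\{v:u_v\ge1/K\}$. By \eqref{e:Omega}, $|W|\le5K^2R$ and $\sum_{v\notin W}u_v^t\le5R/K$. Let $U$ be the projection of $\cH^{\otimes m}$ onto the span of the vectors $Qb_v\otimes Qb_v\otimes b_v^{\otimes(J+1)}$, $v\in W$. Put $F_w=U(I\otimes I\otimes E_w)U$, and define a $t$-linear form on $\cH$ by
\[
Z(z_1,\dots,z_t)=\sum_w(z_t)_w\,\big\langle z_1\otimes\dots\otimes z_m,\;F_w(z_{m+1}\otimes\dots\otimes z_{2m})\big\rangle .
\]
Since $\sum_wF_w^2\preceq U$, we have
\begin{equation}\label{e:Z}
|Z(z_1,\dots,z_t)|\le|z_1|\cdots|z_t|,\qquad\|Z\|_F^2\le|W|\le5K^2R .
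\end{equation}
Call the positions $1,2,m+1,m+2$ \emph{special}. As $U=U(Q\otimes Q\otimes I)$, the value of $Z$ does not change when $Q$ is applied to an argument in a special position. For $v\in W$,
\[
Z(b_v,\dots,b_v)=|Qb_v|^4\sum_wB_{vw}\big\langle b_v^{\otimes(J+1)},E_w\,b_v^{\otimes(J+1)}\big\rangle ,
\]
and for $v\notin W$ both sides have absolute value at most $1$. Consequently,
\begin{equation}\label{e:Zlarge}
\sum_vZ(u_vb_v,\dots,u_vb_v)~\ge~\eta\,\Omega'-\frac{10R}K~\ge~\frac{\eta^3\Omega}4-\frac{10R}K .
\end{equation}

Leaving the first argument free, regard $Z$ as a linear map $\cH^{\otimes(t-1)}\to\cH$. Its range lies in that of $Q$. Let $\rho=K^3\sigma$, and let $Y$ project onto the span of its left singular vectors with singular values greater than $\rho$. Then $Y\preceq Q$ and $\rank Y\le5K^2R/\rho^2$. By \eqref{e:sigma}, $\sum_v|Yb_v|^2=\|BY\|_F^2\le K^2\sigma^2\rank Y\le5R/K^2$. So by Cauchy--Schwarz and \eqref{e:Omega},
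\begin{equation}\label{e:Y}
\sum_vu_v^t\,|Yb_v|~\le~5R/K .
\end{equation}
Define
\[
Z'(z_1,\dots,z_t)=Z\big((I-Y)z_1,Pz_2,\dots,Pz_t\big).
\]
As a map into $\cH$, the tensor $Z'$ has norm at most $\rho$, and its range lies in that of $Q$. Moreover $\|Z'\|_F\le\|Z\|_F$. The value of $Z'$ does not change when $P$ is applied in any position, or $Q$ in a special position.

In \eqref{e:Zlarge}, first insert $I-Y$ in the first position, and then replace $u_vb_v$ by $a_v$ one position at a time. By \eqref{e:Z} and \eqref{e:Y}, the first operation changes the sum by at most $5R/K$. By \eqref{e:Z}, \eqref{e:a} and \eqref{e:band}, the second changes it by at most $\sqrt2\,t\eta^4\Omega$. Hence
\begin{equation}\label{e:main}
\sum_v(S/\tau_v)^t\,Z'(b_v,\dots,b_v)=\sum_vZ'(a_v,\dots,a_v)~\ge~\Big(\frac{\eta^3}4-\sqrt2\,t\eta^4\Big)\Omega-\frac{15R}K~\ge~\frac RK .
\end{equation}
The last inequality holds for large $k$ because $\eta\le k^{-3/J}$, $\eta^3\ge K^{-3/8}$ and $\Omega\ge cR$.

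\step{Step 5: The vectors $x_1,\dots,x_t$.}
Let $g_2,\dots,g_t$ be independent standard Gaussian vectors in $\cH$, independent of $x_0$. Put
\[
x_1=\frac S\rho\,Z'(\,\cdot\,,g_2,\dots,g_t),\qquad x_i=SPg_i\quad(2\le i\le t).
\]
The tensor $g_2\otimes\dots\otimes g_t$ has identity covariance. Therefore $\E\,x_ix_i^{\top}\preceq S^2P$ for all $i\ge1$, and
\begin{equation}\label{e:joint}
\E[x_1\otimes\dots\otimes x_t]=(S^t/\rho)\,Z' .
\end{equation}
By \eqref{e:sigma} and \eqref{e:tau}, all the hypotheses of Lemma~\ref{l:small} hold. By \eqref{e:main} and \eqref{e:joint}, the empty matching contributes
\begin{equation}\label{e:empty}
I_\varnothing~\ge~\frac R{K\rho}~=~\frac R{K^4\sigma}\,.
\end{equation}
It remains to bound $I_\mu$ for $\mu\ne\varnothing$.

\emph{Case 1: $S>1$.} Here $\alpha=\theta$. By H\"older's inequality and (F3),
\[
|I_\mu|~\le~C\sum_v(\alpha/\tau_v)^{2|\mu|}~\le~C\theta\alpha D .
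\]

\emph{Case 2: $S=1$.} Here $\sigma\le K^6$ and $\tau_v=1/u_v$. Let $\Delta_v$ be the diagonal matrix with entries $B_{vw}^2$, so that $\|\Delta_v\|_F^2\le1/k$ by \eqref{e:B}. By \eqref{e:joint},
\[
I_\mu=\rho^{-1}\Big\langle Z',\ \sum_vu_v^t\,\Upsilon_v\Big\rangle ,
\]
where $\Upsilon_v$ is the tensor product with a factor $\Delta_v$ on each pair of $\mu$ and a factor $b_v$ in each unmatched position. For any projection $\Pi$ and tensors $\Theta_v$ of a common order,
\begin{equation}\label{e:gram}
\Big\|\sum_v\Pi b_v\otimes\Theta_v\Big\|_F~\le~\|B\Pi\|\Big(\sum_v\|\Theta_v\|_F^2\Big)^{1/2},
\end{equation}
since the sum on the left is the product of $\Pi B^{\top}$ and the matrix with rows $\Theta_v$.

If $|\mu|=1$, then some special position is unmatched, and we may replace $b_v$ by $Qb_v$ there without changing $I_\mu$. By \eqref{e:gram}, \eqref{e:sigma} and \eqref{e:Omega}, the modified sum has norm at most $K\sigma\sqrt{5R/k}$. If $|\mu|\ge2$, apply \eqref{e:gram} with $\Pi=I$ in any unmatched position; one exists because $t$ is odd. The sum then has norm at most $2\sqrt k\cdot\sqrt{5R}/k$. In both cases, by \eqref{e:Z},
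\[
|I_\mu|~\le~\frac{K\sqrt{5R}}{K^3\sigma}\cdot2K\sigma\sqrt{\frac{5R}k}~=~\frac{10R}{K\sqrt k}~\le~\frac{10R}{K^5\sigma}\,,
\]
where we used $K^4\sigma\le K^{10}\le\sqrt k$.

\medskip
The number of matchings is bounded. So Lemma~\ref{l:small}, \eqref{e:D} and the two cases give $I_\varnothing\le CR\log k/(K^5\sigma)$. Comparing with \eqref{e:empty}, we get $k^{1/L}=K\le C\log k$, which is false for large $k$.
\end{proof}

\subsection{Graphs of bounded degree}\label{ss:low}

\begin{proposition}\label{p:low}
For every odd $d\ge3$ there is $c_d>0$ such that $r^*(n,d)\ge c_dn$ for all sufficiently large odd $n$.
\end{proposition}

\begin{proof}
All constants in this proof depend only on $d$. Let $G\in\Gnd$. For $x\in[-1,1]^V$, let $f$ have independent coordinates with $\E f=x$, and let $F(x)=\E\sum_v\operatorname{sign}f(N_v)$. Then $F$ is the sum, over all neighborhoods, of the multilinear polynomial of the majority of $d$ bits. That polynomial is symmetric and odd, and its cubic monomials have a negative coefficient $-a$ \cite[Section~5.3]{ODonnell14}.

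Fix a small constant $\eta\in(0,d^{-4})$. Choose greedily $m=\lfloor\eta n\rfloor$ vertices at pairwise distance at least $5$, and mark a triple in the neighborhood of each. No neighborhood meets two triples. Set $x_w=-1$ on marked vertices and $x_w=\beta=3m/(n-3m)$ elsewhere, so that $x(V)=0$.

By regularity, the linear terms of $F(x)$ sum to zero. A nonlinear monomial in marked vertices only is the product over a triple and contributes $a$, and there are at least $m$ such terms. The monomials with both marked and unmarked vertices contribute $O(m\beta)$, and the remaining nonlinear ones contribute $O(n\beta^3)$. So $F(x)\ge am/2$ if $\eta$ is small enough.

Now decrease the unmarked coordinates by a sufficiently small positive constant. We obtain $x$ with $F(x)\ge cn$ and $x(V)\le-cn$. Both $\sum_v\operatorname{sign}f(N_v)$ and $f(V)$ have variance $O(n)$. By Chebyshev's inequality, for large $n$ some $f$ is approving and has $f(V)\le-cn/2$.
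\end{proof}

\subsection{The combined bounds}

We can now give our answer to Problem~\ref{pm:1}.

\begin{theorem}\label{t:main}
Let $d\le n$ be odd, and let $k=d(n-d)/n$.

\smallskip\noindent
{\rm(1)} There is an absolute constant $C$ such that
\[
r^*(n,d)~\le~\min\bigg\{C\sqrt{\frac{n(n-d)}d}\,,\ \frac{|n-2d|-1}2\bigg\}.
\]

\noindent
{\rm(2)} For every $\delta>0$ there are $c,\gamma,C_0>0$, depending only on $\delta$, such that if $3\le d\le n-C_0$ and $|n-2d|\ge n^{1-\gamma}$, then
\[
r^*(n,d)~\ge~c\,k^{-\delta}\sqrt{\frac{n(n-d)}d}\,.
\]
\end{theorem}

\begin{proof}
Part (1) follows from Propositions~\ref{p:expander} and~\ref{p:circulant}. For part (2), take $\gamma_0$ and $k_0$ from Proposition~\ref{p:high}, with $k_0\ge\max\{8,2^{1/\gamma_0}\}$, and let $\gamma=\gamma_0/2$.

Suppose first that $k\ge k_0$. If $\kappa\ge\frac12$, then $\kappa\ge k^{-\gamma_0}$. If $\kappa<\frac12$, then $k=n(1-\kappa^2)/4\ge3n/16\ge\sqrt n$ because $n\ge4k\ge32$, and again $\kappa\ge n^{-\gamma}\ge k^{-\gamma_0}$. So Proposition~\ref{p:high} gives the bound with $c=\frac12$.

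If $k<k_0$, then $\min\{d,n-d\}<2k_0$. Taking $C_0\ge2k_0$ forces $d<2k_0$. Since $n>C_0$, Proposition~\ref{p:low} applies to all of these finitely many degrees once $C_0$ is large enough. As $k\ge1$ and $\sqrt{n(n-d)/d}\le n$, it gives the bound with a suitable $c$.
\end{proof}

%----------------------------------------------------
\section{Vertex degrees allowing faithful or nearly faithful decisions}\label{s:faithful}
%----------------------------------------------------

Letting $\delta$ tend to zero in Theorem~\ref{t:main} and using Proposition~\ref{p:expander}, we obtain the following.

\begin{corollary}\label{c:asymp}
Let odd $n$ and $d$ vary so that $k\to\infty$ and $d/n$ stays bounded away from $\frac12$. Then
\[
r^*(n,d)=k^{o(1)}\sqrt{n(n-d)/d}\,,
\]
and the same estimate holds for $r(G)$ for almost all $G\in\Gnd$. In particular, $r^*(n,d)=n\,d^{-1/2+o(1)}$ if $d\to\infty$ and $d\le n/3$, and $r^*(n,d)=n^{1/2+o(1)}$ if $d/n\to p\notin\{0,\frac12,1\}$.
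\end{corollary}

In the terminology of \cite{CP}, the procedure on $G$ is $(\frac12-a)$-protecting and $(\frac12+a)$-trusting for $a=(2r(G)+1)/(2n)$. Thus, under the hypotheses of Corollary~\ref{c:asymp}, careful design improves on a random choice of the graph by at most a factor $k^{o(1)}$ in $a$.

The theorem also locates the degrees at which the referendum paradox can be removed entirely.

\begin{corollary}\label{c:faithful}
There are absolute constants $\gamma,C_0>0$ such that, for odd $d\le n$, the class $\Gnd$ contains a faithful graph only if
\[
d=1,\qquad\text{or}\qquad|n-2d|<n^{1-\gamma},\qquad\text{or}\qquad d>n-C_0 .
\]
It does contain one if $d=1$, or $|n-2d|=1$, or $d\ge n-2$.
\end{corollary}

\begin{proof}
Apply Theorem~\ref{t:main}(2) with $\delta=1$, and Proposition~\ref{p:circulant}.
\end{proof}

%----------------------------------------------------
\section{Alternative formulations: Majority domination and majority illusion}\label{s:dom}
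%----------------------------------------------------

For odd $n$, the \emph{majority domination number} $\maj(G)$ of \cite{Broere95} is the least value of $f(V)$ over approving functions, that is, $\maj(G)=1-2r(G)$. The general upper bound for odd order is $\maj(G)\le1$ \cite{Broere95,HenningHind98}. For regular graphs, Theorem~\ref{t:main} sharpens it as follows.

\begin{corollary}
Under the hypotheses of Corollary~$\ref{c:asymp}$,
\[
\max_{G\in\Gnd}\maj(G)=-k^{o(1)}\sqrt{n(n-d)/d}\,.
\]
If instead $|n-2d|=1$, then this maximum equals $1$.
\end{corollary}

A \emph{majority-majority illusion} on a graph without loops is a $2$-coloring in which more than half of the vertices see the globally rarer color on more than half of their neighbors. Venema-Los, Christoff and Grossi \cite{VCG23} study the orders and degrees for which \emph{some} regular graph admits one. The proof of Proposition~\ref{p:high} uses only that $A$ is a zero-one matrix with all row and column sums $d$. It does not use the loops, the symmetry of $A$, or the parities of $n$ and $d$. Hence, when $k\ge k_0$ and $\kappa\ge k^{-\gamma_0}$, \emph{every} $d$-regular graph of order $n$ admits such an illusion, with color classes differing in size by at least $k^{-\delta}\sqrt{n(n-d)/d}$.

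%----------------------------------------------------
\section{Discussion}\label{s:discuss}
%----------------------------------------------------

\subsection{Connections to related work}

\paragraph{Small coalitions and expanders.}
The model, the security gap and the motivating question come from \cite{CP}. Earlier work on coalitions that control local majorities is surveyed in \cite{Peleg02}. It is well known that expansion limits the influence of a minority; see, for example, \cite{MNT,GZ18}. Proposition~\ref{p:expander} is an instance of this principle. The same square root appears in the lower bounds for extractors of Radhakrishnan and Ta-Shma \cite{RT00}. Those bounds exhibit sets that are sampled inaccurately. They do not control the median sample, and Proposition~\ref{p:circulant} shows that the two questions can have different answers.

\paragraph{Majority circuits and balancing sets.}
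A faithful graph is a depth-two circuit that computes majority from $n$ majority gates of fan-in $d$. Kulikov and Podolskii \cite{KP17}, Engels et al.\ \cite{EGMR17} and Hrube\v s et al.\ \cite{HRRY19} proved successively stronger lower bounds on the largest fan-in in a depth-two circuit for majority, the last being $n/2-o(n)$. In our setting the top gate already has fan-in $n$, so these bounds do not restrict $d$. Intervals are a classical source of balancing families \cite{ABCO88,HRRY19}, and Proposition~\ref{p:circulant} adapts that idea to two-tier voting.

\paragraph{Sources of the method.}
Choosing all but one argument of a multilinear form at random, optimizing the last one, and isolating a degree by univariate interpolation are techniques from the study of bounded polynomials on the cube \cite{DFKO07,Barak15}. Here the degree of the local majority grows with $d$, and different neighborhoods may respond to bounded inputs on very different scales. Steps 1--3 of Proposition~\ref{p:high} deal with the latter. Lemma~\ref{l:large} was suggested by the substate theorem of Jain, Radhakrishnan and Sen \cite{JRS09}, although its proof does not use that theorem.

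\subsection{Concluding remarks}

Multiple participation does lift the curse of one-quarter, and almost any regular arrangement of large degree does so. Away from density $\frac12$, and for large $d$ and $n-d$, the best possible security gap is $\sqrt{n(n-d)/d}$ up to a factor $k^{o(1)}$. At $d=(n\pm1)/2$ the choice of the graph matters most: the smallest winning coalition ranges from about $n/4$ on the worst graph to a full majority on the best one.

Three questions remain open. First, can the factor $k^{-\delta}$ in \eqref{e:intro} be removed? Second, what happens inside the window $|n-2d|<n^{1-\gamma}$? Our exponent $\gamma$ is very small, and the upper bounds suggest that $\min\{|n-2d|,\sqrt n\}$ may be the correct order there. Third, for large $n$, are $1$, $(n\pm1)/2$, $n-2$ and $n$ the only degrees of faithful graphs?

\end{document}
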